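# The Propagation-Separation Approach: Exponential transients and the hardness of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-run behavior of the Propagation-Separation Approach without memory step. We suppose Gaussian observations at $n$ equidistant points, geometrically growing location bandwidths, a location kernel that is continuous at zero, and an adaptation kernel with a plateau. Becker (2013) observed that the estimates stabilize, asked whether they converge, and proposed a monotone statistical penalty against oscillations. We show that, with this penalty, suitable data make the algorithm simulate any given linear-space Turing machine. Hence a convergent run can keep moving for $2^{\Omega(n)}$ iterations, and it is PSPACE-hard to decide convergence or to approximate the limit. For the unmodified penalty, the same holds for the even iterates, provided that the kernels are continuous and the adaptation kernel decreases strictly beyond its plateau. The examples survive the noise with high probability if the adaptation bandwidth exceeds a large multiple of $\log n$. For rectangular kernels and the monotone penalty, the exponent is optimal up to a logarithmic factor.

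## 1. Introduction

The Propagation-Separation Approach of Polzehl and Spokoiny (2006) estimates a function by weighted means of the observations. The weights are recomputed in every iteration. A location kernel admits more and more distant points, while an adaptation kernel removes those whose previous estimates differ significantly from the estimate at the center. In applications, the memory step of the original method is omitted.

Becker and Mathé (2013) studied this simplified algorithm for piecewise constant functions with well-separated values. Becker (2013) extended their results to functions with bounded variability on well-separated regions. Beyond that setting, her simulations show the estimates freezing into an *associated step function*, which suggests that the number of iterations need not be chosen. In § 6.1 of that article, she asks whether the algorithm converges and lists the obstacles to a proof. One of them is that the sum of the adaptive weights may oscillate. She removes it by using the running maximum of this sum in the statistical penalty.

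We show that the observed stabilization cannot be turned into a general theorem, with or without this modification. Even a run that converges may need exponentially many iterations. Moreover, unless P = PSPACE, no criterion that can be checked in polynomial time identifies the convergent runs. For the unmodified penalty, these statements refer to the even iterates, so that an oscillation of period two is not counted as a failure. The results concern worst-case functions in the univariate Gaussian model. Our assumptions cover the default kernels of the R-package **aws**.

Several related iterations are well behaved. Epanechnikov mean shift terminates (Huang et al., 2018), and Hegselmann-Krause dynamics with a common radius freeze in polynomial time (Bhattacharyya et al., 2013). The closest precedents for our results concern $k$-means, which can need exponentially many iterations (Vattani, 2011) and whose outcome is PSPACE-complete to predict (Roughgarden and Wang, 2016). There, Gaussian perturbations restore a polynomial expected running time (Arthur et al., 2011). Likewise, Chazelle (2012) showed that averaging systems with suitably designed interaction rules can simulate Turing machines, but that perturbations make them asymptotically periodic. Here the interaction rule is prescribed, and the computation persists under the noise of the model.

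Section 2 fixes the setting, and Section 3 states the results. In Section 4, we translate a computation into a sequence of averages. Section 5 discusses the scope of the results. The appendices contain the construction of the data.

## 2. Model and methodology

**Notation 2.1 (Setting).** We observe independent $Y_i\sim\mathcal N(\theta_i,1)$ at the design points $i=1,\dots,n$, so that $\mathcal{KL}(\theta,\theta')=(\theta-\theta')^2/2$. The kernels $K_{\rm loc},K_{\rm ad}:[0,\infty)\to[0,1]$ are non-increasing, equal to one at zero, and positive exactly on $[0,1)$. The location bandwidths are $h^{(k)}=a^k$ with $a>1$, and $\lambda>0$ is the adaptation bandwidth.

We divide observations and estimates by $\sqrt{2\lambda}$, writing
$$y_i:=Y_i/\sqrt{2\lambda},\qquad u_i^{(k)}:=\tilde\theta_i^{(k)}/\sqrt{2\lambda}.$$

**Algorithm 1.** Set $u_i^{(0)}:=y_i$ and $N_i^{(0)}:=1$. For $k\ge1$, compute
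$$w_{ij}^{(k)}:=K_{\rm loc}\big(|i-j|/a^k\big)\,K_{\rm ad}\big(N_i^{(k-1)}(u_i^{(k-1)}-u_j^{(k-1)})^2\big),\qquad u_i^{(k)}:=\frac{\sum_j w_{ij}^{(k)}y_j}{\sum_j w_{ij}^{(k)}},$$
and one of
$$N_i^{(k)}:=\sum_j w_{ij}^{(k)}\quad\text{(plain penalty)},\qquad N_i^{(k)}:=\max\Big\{N_i^{(k-1)},\sum_j w_{ij}^{(k)}\Big\}\quad\text{(monotone penalty)}.$$

The plain penalty gives the simplified algorithm of Becker (2013, Notation 2.3). The monotone penalty is the modification in her § 6.1. It corresponds to the option `maxni=TRUE` in her simulations.

**Assumption 1.** $K_{\rm loc}$ is continuous at zero, and $K_{\rm ad}=1$ on $[0,c]$ for some $c\in(0,1)$.

**Assumption 2.** Assumption 1 holds, both kernels are continuous, and $K_{\rm ad}$ is strictly decreasing on $[c,1]$.

The kernels $K_{\rm loc}(x)=(1-x^2)_+$ and $K_{\rm ad}(x)=\min\{1,(1-x)/(1-c)\}_+$ of **aws** satisfy both assumptions. The rectangular kernel $\mathbf 1_{[0,1)}$ satisfies the first.

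**Notation 2.2.** We set $\nu:=1$ for the monotone penalty under Assumption 1, and $\nu:=2$ for the plain penalty under Assumption 2. Statements involving $\nu$ hold in both cases. Constants may depend on the kernels and on $a$.

A *machine* is a deterministic one-tape Turing machine whose head moves in every step and never leaves the $\ell\ge2$ cells that hold the input, end markers included.

## 3. Theoretical properties for large iteration numbers

### 3.1. Simulation of machines

**Theorem 3.1.** *For every machine, there are constants $C,\eta,\delta>0$ with the following property. Given an input of length $\ell$ and $n\ge C\ell$, one can compute, in time polynomial in $n$, a vector $v\in\mathbb Q^n$ such that (1) and (2) hold for all data with $\max_i|y_i-v_i|\le\eta$. Here $T\le\infty$ denotes the running time of the machine on this input.*

1. *For every integer $k$ with $C\le k\le T$, at least $\ell$ design points satisfy $|u_i^{(k+\nu)}-u_i^{(k)}|\ge\delta$.*
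2. *If $T<\infty$, then $u^{(\nu k)}$ converges. Any approximation of the limit with uniform error at most $\delta/2$ reveals, in polynomial time, whether the machine accepts.*

In particular, $u^{(\nu k)}$ converges if and only if the machine halts. The proof is given in Appendix B.

For the parameter function $\theta:=\sqrt{2\lambda}\,v$, the Gaussian tail bound yields
$$\mathbb P\big(\max_i|y_i-v_i|>\eta\big)\le 2n\,e^{-\eta^2\lambda}.\tag{3.1}$$
This single event controls all iterations. We need no independence between weights and observations.

### 3.2. Consequences

**Corollary 3.2 (Exponential transients).** *There are $c_1,C_1>0$ such that, for all $n\ge C_1$ and $\lambda\ge C_1\log n$, some parameter function has the following property with probability at least $1-1/n$. The sequence $\tilde\theta^{(\nu k)}$ converges, but*
$$\frac1n\sum_{i=1}^n\big|\tilde\theta_i^{(k+\nu)}-\tilde\theta_i^{(k)}\big|\ge c_1\sqrt\lambda\qquad\text{for all } C_1\le k\le 2^{c_1n}.$$

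*Proof.* Take a binary counter that halts on overflow, and $\ell:=\lfloor n/C\rfloor$. Then $2^{\ell-2}\le T<\infty$. Apply Theorem 3.1 and (3.1). ∎

**Corollary 3.3 (Hardness).** *Given $y\in\mathbb Q^n$, it is PSPACE-hard to decide whether $u^{(\nu k)}$ converges. Even if convergence is guaranteed, it is PSPACE-hard to approximate the limit to a certain constant uniform accuracy. Both reductions tolerate arbitrary perturbations of $y$ of a certain constant size.*

*Proof.* The truth of quantified Boolean formulas is PSPACE-complete (Stockmeyer and Meyer, 1973). It is decidable in linear space and hence, after enlarging the alphabet, by a machine that always halts. Theorem 3.1(2) gives the second assertion. For the first, let the machine loop instead of rejecting. ∎

By (3.1), the reductions remain valid with probability at least $1-1/n$ for Gaussian observations if $\lambda$ exceeds a large multiple of $\log n$.

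### 3.3. Upper bounds for rectangular kernels

**Proposition 3.4.** *Let both kernels be rectangular, and use the monotone penalty. If $u^{(k)}$ converges, then it is constant for $k\ge\lceil\log_a n\rceil+n^{4n}$. For rational $a$, deciding convergence is PSPACE-complete.*

*Proof.* For $k\ge\log_a n$, all location weights equal one, so the update no longer depends on $k$. The state after such a step is determined by the sets $\{j:w_{ij}^{(k)}=1\}$ and the integers $N_i^{(k)}\le n$. These sets are intervals in a common ordering of the design, namely the ordering by $u^{(k-1)}$. Hence there are at most $n!\,n^{2n}n^n\le n^{4n}$ states. The sequence is therefore periodic from the stated step on, with period at most $n^{4n}$.

Every estimate is the mean of a subset of the data. Thus polynomial space suffices to run the algorithm through a full period. Hardness follows from Corollary 3.3. ∎

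In this case, the worst-case time to convergence lies between $2^{\Omega(n)}$ and $2^{O(n\log n)}$.

## 4. A computation performed by averages

### 4.1. A game of tokens

We first write the machine as a block cellular automaton in the sense of Margolus (1984). The state of a cell $z\in\{1,\dots,\ell\}$ consists of its symbol and, if the head is there, the state of the machine. We identify the set of cell states with $\mathbb Z_b$.

The *link* $e\in\{0,\dots,\ell\}$ lies between the cells $e$ and $e+1$. The outer links $0$ and $\ell$ have only one cell. In round $r$, the links $e\equiv r \pmod 2$ are active, and a rule $f:\mathbb Z_b^2\to\mathbb Z_b^2\cup\{+,-\}$ acts on each active inner link. It executes the next step of the machine if this moves the head across the link. It returns $+$ or $-$ if one of the two cells holds the head in an accepting or rejecting state. Otherwise it changes nothing. Every step of the machine takes one or two rounds.

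Next we represent each cell by a *token*, which knows only its position and whether another token is at the same position. Token $z$ has two *rest positions* $o_z^\pm$. The other positions are the *nodes* $(e,s,s',j)$ with $s,s'\in\mathbb Z_b$ and $0\le j<b$.

At the start of a round, the left token of an active link $e$, with cell state $s$, is at $(e,s,-s,0)$. The right token, with cell state $s'$, is at $(e,-s',s',0)$. All tokens move simultaneously. From any node $(e,s,s',j)$ with $j<b-1$,

- a lone left token moves to $(e,s,s'+1,j+1)$;
- a lone right token moves to $(e,s+1,s',j+1)$;
- two tokens move together to $(e,s,s',j+1)$.

Until they meet, tokens with states $s$ and $s'$ are at $(e,s,j-s,j)$ and $(e,j-s',s',j)$. They meet when $j\equiv s+s'\pmod b$, and they reach $(e,s,s',b-1)$ together.

There they apply $f$. Either each token starts the next round on its other link with its new state, or both retire to the rest positions with the sign returned by $f$. A lone token at $j=b-1$ proceeds with unchanged state if the link is outer, and it retires to $o_z^-$ otherwise.

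No token retires during the first $T$ rounds. If $T<\infty$, retirement spreads from neighbor to neighbor until all tokens rest. The machine accepts if and only if some token ends at $o_z^+$.

### 4.2. Encoding on the real line

Fix an integer $m\ge1$. Token $z$ has mass $m_z:=1$ if $z$ is even and $m_z:=m$ if $z$ is odd. It has a real value $g_z$, called its *home*.

Positions will be real numbers, called *sites*, and every site $p$ carries a value $q(p)$. Let $Z$ be the set of tokens at $p$. A token $z\in Z$ is moved by the rule
$$p\ \longmapsto\ \frac{q(p)+\sum_{z'\in Z}m_{z'}g_{z'}+2\chi p}{1+\sum_{z'\in Z}m_{z'}+2\chi},\tag{4.1}$$
where $\chi:=1$ if $p$ is a node and $z$ is odd, and $\chi:=0$ otherwise. The term $\chi$ allows two tokens to part after they have met.

**Lemma 4.1.** *Fix $m\ge1$ and $\kappa\in(0,1]$. There are a rational $\gamma>0$ and arbitrarily small rational $\sigma>0$, independent of the input, for which sites and values can be chosen as follows.*

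1. *The sites are the homes $g_z=\gamma z$, the nodes, the rest positions, and at most four further sites per node, called relays. They are distinct and belong to a fixed $2\gamma$-periodic subset of $\sigma\mathbb Z$. Each lies within $1/2$ of the homes of the tokens to which it belongs.*
2. *Two applications of (4.1) perform one move of the game. In between, the token is alone at a relay. Rest positions are fixed.*
3. *For any prescribed $w\in[\kappa,1]$, the values at the homes can be chosen such that $(w\,q(g_z)+m_zg_z)/(w+m_z)$ is the first node of token $z$.*
4. *For all sites and all such $w$, we have $\sigma\le|q(p)-p|\le\sqrt c/2$.*

*Proof.* We start with $g_z=z$ and rescale at the end. For each node of link $e$, let its position $p$ and its value $q$ be free parameters in $(e,e+1)$. Let $o_z^\pm\in(z,z+1)$ be free as well. We repeat all choices with period two, so there are finitely many parameters.

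The relays of a node are its images under (4.1), for the even or the odd token, alone or accompanied. They are affine in $(q,p)$, with coefficients
$$\Big(\frac12,0\Big),\qquad\Big(\frac1{m+2},0\Big),\qquad\frac{(1,2)}{m+3},\qquad\frac{(1,2)}{m+4}.$$
These are non-zero, distinct, and different from the coefficients $(0,1)$ of the node itself. Hence all sites are distinct if the parameters avoid finitely many hyperplanes.

A relay determines the token $z$, the preceding node, and whether the other token was there. It therefore determines the next position $p'$ in the game. We give it the value $(m_z+1)p'-m_zg_z$, so that (4.1) leads to $p'$. For a rest position $p$, we use the same formula with $p'=p$. For a home, with first node $p'$, we set
$$q(g_z):=g_z+(1+m_z/w)(p'-g_z).$$

At rest positions, $q(p)-p=m_z(p-g_z)\ne0$. At homes, $|q(g_z)-g_z|\ge|p'-g_z|>0$. At nodes and relays, $q(p)\ne p$ outside finitely many further hyperplanes, because the position of a relay depends on the value of its node while its own value does not.

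Choose rational parameters outside these hyperplanes. All differences $q(p)-p$, and all distances from sites to the relevant homes, are bounded. Multiplication by a small rational $\gamma$ gives the upper bounds. Finally, let $1/\sigma$ be any common denominator of the sites and of the values at sites other than homes. ∎

## 5. Discussion

### 5.1. What remains of the intrinsic stopping criterion?

Our parameter functions are piecewise constant, and neighboring pieces are separated in the first iteration. The computation is driven by close values in distant locations. This is the situation of the second test function in Becker (2013, § 5.1), and her structural assumption excludes it. If it is admitted, then no polynomial bound on the time to stabilization is possible.

Becker (2013, § 3.3) also observed that the sets $\{j:w_{ij}^{(k)}>0\}$ eventually partition the design. In Appendix B.1, certain points permanently give positive weight to others that give them weight zero. So this property can fail even when the estimates converge.

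### 5.2. Future research

The examples are tailored to the algorithm. Many pieces are single points, the range of $\theta$ is of order $n\sqrt\lambda$, and the constants are very large. The location bandwidth exceeds the length of the design after $O(\log n)$ steps, as it also does in Becker's simulations. We make no claim about typical functions, other exponential families, or the algorithm with memory step. For the plain penalty, we do not determine the complexity of deciding convergence of the full sequence.

## Appendix A. Some auxiliary notions

We call $v_i$ the *value* of the design point $i$, and $r_i:=N_i^{-1/2}\le1$ its *radius*. The point $i$ *accepts* $j$ if $|u_i-u_j|\le\sqrt c\,r_i$, and it *rejects* $j$ if $|u_i-u_j|\ge r_i$. The adaptation kernel then equals one or zero, respectively.

**Contact times.** Put
$$\kappa:=K_{\rm loc}(a^{-1/2})>0,\qquad I_k:=[a^{k-1},a^{k-1/2}].$$
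If the distance between two design points lies in $I_k$, then their location weight is zero before step $k$ and at least $\kappa$ from step $k$ on. The length of $I_k$ tends to infinity.

**Runs.** A *run* of length $Q$ consists of $Q$ consecutive design points with a common value. Suppose that its points accept each other and give no weight to points of other values. Then their estimates stay within $\eta$ of this value, and $N_i^{(k)}\ge\kappa Q$ once $a^{k-1/2}\ge Q$.

**Unused points.** All values constructed below exceed $-5$. Every remaining design point $i$ receives the value $-7-3i$. Estimates are convex combinations of the data, and radii are at most one. By induction, such a point never interacts with any other point. We disregard these points from now on.

Both constructions use a small parameter $t$ with $1/t\in\mathbb N$. The constants in $O(\cdot)$ and $\asymp$ depend neither on $t$, nor on the input, nor on the iteration step.

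## Appendix B. Proof of Theorem 3.1

We represent each token by design points of value $g_z$, whose estimate is the current site of the token. For each site $p$, we provide a *pointer*. This is a design point with value $q(p)$ whose estimate is held near $p$ by auxiliary points, called *supports*. The algorithm compares estimates but averages observations. So a token at $p$ finds the pointer and receives $q(p)$. Two *markers* at each node supply the term $2\chi p$.

### B.1. The monotone penalty

Apply Lemma 4.1 with $m=1$ and $\sigma\le\sqrt c/2$. We first consider the exact data $y=v$.

**Step 1: Prescribing a radius.** Let $r\le t$ with $r^{-2}\in\mathbb N$. Let $p$ be a site, and let $\xi$ satisfy either $|\xi-p|\le\sigma/8$ or $\sigma\le|\xi-p|\le\sqrt c/2$.

The configuration $P_k(\xi,p,r)$ consists of a center with value $\xi$ and two runs of length $r^{-2}$ with values $p\pm\sigma/4$. The runs lie symmetrically about the center, at distances in $I_k$. We take $k$ so large that they fit and that $a^{k-3/2}\ge r^{-2}$.

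The three parts do not interact before step $k$. In that step, each run has radius $O(r)$ and rejects the other two parts. The center has radius one and accepts both runs, with equal total weights. It thereby obtains the estimate $p+O(r^2)$ and a radius $\asymp r$. In step $k+1$, it rejects the runs. If nothing else is in contact with it, its estimate returns to $\xi$, while the monotone penalty preserves its radius.

**Step 2: Components.** Fix a large $k_0$, and then a much larger $k_0'$. We use

- $P_{k_0}(g_z,g_z,t^9)$ for an even token and $P_{k_0}(g_z,g_z,t^7)$ for an odd token;
- $P_{k_0}(p\pm t^8,p,t^9)$ for the two markers of a node $p$;
- one *module* for each site $p$.

The middle of the module is $P_{k_0'}(q(p),p,t^5)$, whose center is the pointer. To its right we put $t^{-10}$ copies of $P_{k_0}(p+t^6,p,t^9)$. At the mirrored positions to its left we put copies of $P_{k_0}(p-t^6,p,t^9)$. The centers of these copies are the supports.

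All points of these copies have distances in $I_{k_0'+1}$ from the pointer. The copies keep a distance of at least $a^{k_0+1}$ from each other and from the runs of the pointer. This is possible for large $k_0'$. Consequently, Step 1 applies to each copy. The pointer reaches $p+O(t^{10})$ in step $k_0'$, and it comes into contact with its supports in the next step.

**Step 3: Layout.** Divide the design into segments $0,1,2,\dots$ of a constant length $W$. All segments have the same pattern of slots, which are large enough for a module and at least $a^{k_0'+1}$ apart.

Segment $e$ receives the modules and markers for the nodes and relays of link $e$. For $e\ge1$, it also receives token $e$, in its first slot, and the modules for the rest positions of this token. Its last slot is reserved.

Choose $k_1>k_0'+1$ such that $K_{\rm loc}(2W/a^{k_1})\ge1-t^{10}$ and both $a^{k_1-1}$ and the length of $I_{k_1}$ exceed $W$. Put the module of the home $g_z$ into the reserved slot of segment $z+E$. Here $E$ is chosen such that the distance $D$ between token $z$ and this pointer, which is the same for all $z$, lies in $I_{k_1}$.

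We use Lemma 4.1(3) with $w:=K_{\rm loc}(D/a^{k_1})$. The positions do not depend on this choice. The construction occupies at most $(\ell+E+1)W\le C\ell$ design points.

**Step 4: Invariant.** From step $k_0'+1$ on, the points belonging to a site $p$, and the tokens currently there, have the following states.

| Points | Estimate | Radius |
|---|---|---|
| runs | $p\pm\sigma/4$ | $O(t^5)$ |
| supports | $p\pm t^6$ | $\asymp t^9$ |
| markers | $p\pm t^8$ | $\asymp t^9$ |
| pointer | $p+O(t^{10})$ | $\asymp t^5$ |
| odd token | $p+O(t^{10})$ | $\asymp t^7$ |
| even token | $p+O(t^{10})$ | $\asymp t^9$ |

By Steps 1 and 2, the table already holds after step $k_0'$, with all tokens at home. Suppose that it holds after some step, and let $t$ be small. Points belonging to different sites reject each other. Runs, supports, and markers accept only points of their own kind and value. Their estimates are unchanged. The sum of weights of a support is at most $t^{-10}\ll t^{-18}$, so its radius is unchanged too.

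The pointer accepts the supports, markers, and tokens of its site and rejects all runs. The supports have total weight between $2\kappa t^{-10}$ and $2t^{-10}$. By symmetry, their weighted mean is exactly $p$. At most five further points contribute, including the pointer itself. Hence its row is preserved.

A token accepts the pointer and the tokens at its site, and it rejects supports and runs. It accepts the markers if it is odd, and rejects them if it is even. Its radius does not change.

Before step $k_1$, the pointer of its home has location weight zero, so the token stays at home. In step $k_1$, it moves to its first node. Afterwards, all points that it accepts lie within distance $2W$ and have weight $1-O(t^{10})$. Its new estimate therefore equals (4.1) up to $O(t^{10})$.

These errors do not accumulate, since each estimate is a new average of the data with adaptation weights zero or one. This proves the invariant, and the tokens perform one application of (4.1) per iteration.

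**Step 5: Perturbation and convergence.** For small $t$, every argument of $K_{\rm ad}$ that occurs with a positive location weight is at most $c/2$ or at least $2$. Moreover, all $N_i^{(k)}$ are bounded by a constant $N^*$.

Now let $\max_i|y_i-v_i|\le\eta$. If the weights have been unchanged so far, then the estimates change by at most $\eta$, and $N_i^{1/2}|u_i-u_j|$ changes by at most $2\eta\sqrt{N^*}$. For small $\eta$, the next weights are thus unchanged as well. By induction, this holds in every step.

If all tokens retire, the adaptation weights are eventually constant. The location weights tend to one. Hence $u^{(k)}$ converges.

### B.2. The plain penalty

A small radius is now forgotten after one iteration. We restore it in every even step by means of a large background of runs. The tokens move in the odd steps.

Set $A:=(2/(\kappa\sqrt c))^{1/2}$. Apply Lemma 4.1 with
$$m\ge(9A)^4/c^2,\qquad \sigma<\min\big\{\sqrt{c/(m+4)},\,1-\sqrt c\big\}.$$
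Choose an integer $L\ge m+4$ so large that $\varepsilon:=\frac14\sqrt{c/L}$ satisfies
$$\varepsilon\le\sigma/8,\qquad \frac{m+2}{\kappa L}\le\varepsilon/8,\qquad \kappa L\sigma^2\ge32.\tag{B.1}$$
We then choose $t$, then a tolerance $\zeta>0$ for the location weights, and finally $\eta$, each sufficiently small. Put $\rho:=\sqrt\sigma\,t^5$.

**Step 1: The background.** For every $p\in\sigma\mathbb Z$, take a run of length $t^{-10}$ with value $p+\sigma/2$ and two runs of length $t^{-6}$ with values $p\pm\varepsilon$. Let $B$ be the multiset of the values of all these points, and define
$$G(u,N):=\sum_{\beta\in B}K_{\rm ad}\big(N(\beta-u)^2\big),\qquad F(u,N):=\frac1{G(u,N)}\sum_{\beta\in B}\beta\,K_{\rm ad}\big(N(\beta-u)^2\big).$$
We only build the part with $p\in[g_1-3,g_\ell+3]$, which contains all terms that will matter. Since $B$ is symmetric about each $p\in\sigma\mathbb Z$, the function $\omega\mapsto F(p+\omega,N)-p$ is odd. In particular, $F(p,N)=p$.

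Let $1\le N\le m+4$. At least $\sqrt{c/N}/\sigma$ of the long runs lie on the plateau of the kernel, and at most $3/(\sigma\sqrt N)$ lie in its support. For small $t$, this gives
$$\sqrt c\le\rho^2\sqrt N\,G(u,N)\le4.\tag{B.2}$$

Furthermore, $F(p+\varepsilon/4,1)-p$ has a positive lower bound that is independent of $t$. Indeed, each pair $\beta=p\pm d$ with $d>0$ contributes
$$d\,\big[K_{\rm ad}((d-\varepsilon/4)^2)-K_{\rm ad}((d+\varepsilon/4)^2)\big]\ge0$$
to its numerator. Some pair of long runs has $d\in(\sqrt c,1)$, and there the inequality is strict by Assumption 2. By continuity, for small $t$ there are $\omega_0,\dots,\omega_L\in(0,\varepsilon/4)$ with
$$F(p\pm\omega_0,1)=p\pm2A\rho,\qquad F(p+\omega_j,1)=p+jt^4\quad(1\le j\le L).\tag{B.3}$$

**Step 2: Components.** Token $z$ consists of $m_z$ consecutive points of value $g_z$. Each node $p$ has two markers with values $p\pm\omega_0$. Each site $p$ has

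- $L$ supports with values $p+\omega_1,\dots,p+\omega_L$;
- a pointer with value $q(p)$;
- two *starting runs* of length $t^{-2}$ with values $p\pm\varepsilon$.

Markers, supports, and pointers are single points. Below, the word "run" refers to background and starting runs only.

We divide these objects into two groups. The second group contains the supports, pointers, and starting runs of the homes. The first contains all others. Each group has its own copy of the background.

**Step 3: Layout.** Let $\Pi\ge10$ be a multiple of $2\gamma$. An object attached to the lattice point $p$, which is the home in case of a token, has *index* $\lfloor p/\Pi\rfloor$. Its *type* consists of its group, its role, and $p$ modulo $\Pi$. The number of types does not depend on the input.

We call two objects *related* if their indices differ by at most one. All estimates below stay within distance one of their values. Hence unrelated objects never interact, and neither do distinct objects of the same type.

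Again we use segments of a constant length, with one slot for each type. The slots are so far apart that every run of length $Q$ has $N\ge\kappa Q$ before it meets another object. An object of type $\tau$ and index $i$ goes into segment $i+E_\tau$.

Within one group, we take $E_\tau=0$ for the background and place the other types successively, pointers last. We choose $E_\tau$ such that all distances from an object of type $\tau$ to the related objects placed earlier lie in $I_{k_\tau}$, where $k_\tau$ is much larger than the preceding contact times. This is possible because these distances differ from each other by an amount that does not depend on $k_\tau$. For the same reason, and by the uniform continuity of $K_{\rm loc}$, the corresponding location weights agree up to $\zeta$ in every step.

We take $k_\tau$ even for supports, markers, and tokens, and odd for pointers. The starting runs are placed together with their pointer, on its far side, at distances in $I_{k_\tau-1}$. For large $k_\tau$, their location weights at the pointer also agree up to $\zeta$.

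Finally, we shift the second group by a whole number of segments, so that all distances between related objects of different groups lie in $I_{k_1}$ for a much larger odd $k_1$. We take $k_1$ so large that

- the location weights between these objects agree up to $\zeta$ in every step;
- the location weights between related objects of the same group are at least $1-\zeta$ from step $k_1$ on.

In Lemma 4.1(3), let $w$ be one of the former weights in step $k_1$. After a translation, the construction fits into $C\ell$ design points.

**Step 4: Invariant.** All runs keep their estimates within $\eta$ of their values and have radius $O(t)$ whenever they are in contact with other objects. From its contact time on, every other point at a site $p$ alternates between the following states.

| Point | After an odd step | After an even step |
|---|---|---|
| support $j$ | $u=y$, $N=1$ | $u=p+jt^4+O(t^6)$, $r\le A\rho$ |
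| marker | $u=y$, $N=1$ | $u=p\pm2A\rho+O(t^6)$, $r\le A\rho$ |
| pointer | $\lvert u-p\rvert\le\varepsilon/2$, $\kappa L\le N\le2L$ | $u=p+O(t^6)$, $r\asymp t^3$ |
| token | $u=p+O(\zeta+\eta)$, $N\le m+4$ | $u=p+O(t^6)$, $\frac13\le r/(N^{1/4}\rho)\le A$ |

In the last entry, $N$ refers to the preceding odd step. At a node, we claim in addition that this $N$ is at most $2$ for even tokens and at least $m$ for odd tokens.

*Runs.* All estimates in the table lie within $\varepsilon/2$ of $\sigma\mathbb Z$. The values of the runs have distance at least $\varepsilon$ from this lattice, and distinct values are at least $\varepsilon$ apart. So, for small $\eta$, a run accepts the runs of its own value and rejects everything else.

*Even steps.* A support, marker, or token is in contact with one or both copies of the background. Their location weights add up to a common factor in $[\kappa,2]$, up to $2\zeta$. By (B.2), the background has total weight $\asymp t^{-10}$. All other points together have weight $O(t^{-2})$.

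By the uniform continuity of $K_{\rm ad}$, the new estimate is $F(u,N)+O(t^6)$ for small $\zeta$ and $\eta$. Here $u$ may be replaced by the value of the support or marker, or by the site of the token. Now (B.3) and $F(p,N)=p$ give the stated estimates. The new sum of weights lies between $\kappa\sqrt c/2$ and $9$ times $(\rho^2\sqrt N)^{-1}$, which gives the stated radii.

A pointer accepts the runs with values $p\pm\varepsilon$, since $2L(2\varepsilon)^2=c/2$. It rejects all other runs, since $\kappa L(\sigma/4)^2\ge2$. The accepted runs have total weight $\asymp t^{-6}$, balanced between the two values up to a relative error $O(\zeta)$. Only $O(1)$ other points contribute. This gives its entry in the last column.

*Odd steps.* Supports and markers reject every other point. The pointer accepts the supports, markers, and tokens at its site and rejects all remaining points. Its sum of weights lies between $\kappa L$ and $L+m+4$. By (B.1), its estimate differs from $p$ by at most
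$$\varepsilon/4+(m+2)/(\kappa L)+\eta\le\varepsilon/2.$$

A token accepts the pointer and the tokens at its site, and it rejects the supports. At a node, an even token has radius at most $2^{1/4}A\rho$ and rejects the markers. An odd token accepts them, because
$$\sqrt c\,r\ge\sqrt c\,m^{1/4}\rho/3\ge3A\rho.$$
The values of the two markers add up to $2p$.

Thus a token stays at home before step $k_1$, moves to its first node in step $k_1$, and follows (4.1) in every later odd step. The error is $O(\zeta+\eta)$, regardless of earlier errors, because all adaptation weights are zero or one. A token enters a node from a relay or from its home, where it accepts only itself and one pointer. This yields the additional bounds on $N$.

**Step 5: Start of the invariant.** Supports, markers, and tokens average only themselves before their contact time. Since this time is even, they enter the table in its middle column.

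A pointer is isolated until the even step $k_\tau-1$. In that step, it accepts its starting runs. They reject it, because $|q(p)-p|\ge\sigma$. Its sum of weights is $N\asymp t^{-2}$, and its estimate is
$$p+(q(p)-p)/N+O(\zeta+\eta).$$
So it has distance $\asymp t^2$ from $p$ and radius $\asymp t$. In the odd step $k_\tau$, it accepts the supports and markers of its site, rejects all runs, and is rejected by every other point. The computation for odd steps then puts it into the middle column. This completes the induction.

**Step 6: Convergence.** If all tokens retire, the adaptation weights in the odd steps are eventually constant, and the location weights tend to one. Hence $(u^{(k)},N^{(k)})$ converges along the odd steps. Since the kernels are continuous, it converges along the even steps too.

### B.3. Conclusion of the proof

In both constructions, from step $k_1$ on, each token performs one application of (4.1) every $\nu$ iterations. For small parameters, its estimate is always within $\sigma/8$ of its current site. Until it retires, consecutive sites are distinct and hence at least $\sigma$ apart. No token retires in the first $T$ rounds. This proves assertion (1) with $\delta:=\sigma/2$ and $C\ge k_1$.

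If $T<\infty$, all tokens retire, and we have shown convergence. An approximation of the limit within $\sigma/4$ identifies the rest position of every token. This proves assertion (2).

Finally, each constructed value is a point of $\sigma\mathbb Z$ plus one of finitely many offsets. These offsets and all layout constants depend only on the machine, the kernels, and $a$. We replace the offsets by fixed rational approximations within $\eta/2$ and halve $\eta$. Then $v$ is computable in polynomial time. ∎
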